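# Bounding the Loss of a Reused Policy One Step at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We are interested in how much an agent loses when it fixes its policy on part of the state space and optimizes only the rest. Bowling and Veloso showed that if the fixed part solves a subproblem whose boundary values agree within a factor $\alpha$, then the whole policy is $\alpha\beta$-optimal, for an explicit $\beta$. Their proof decomposes and compares sums over the paths of two policies. We give a shorter proof of the same bound, which applies a single one-step inequality at the states where the loss is largest. The proof also covers subproblems that are solved only approximately, and there it corrects the bound originally stated.

**Keywords:** Markov decision processes, policy reuse, maximum principle

## 1 Introduction

An agent that has learned to leave a room should not have to learn this again whenever its goal moves. Keeping the old behavior has a price, however, since it may lead to the wrong exit. Bowling and Veloso [1] bound this price using the values that the agent learns at the exits, the discount factor, and a measure of noise.

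Their proof separates the paths that visit the fixed region from those that avoid it. It does this for two policies, solves two recurrences, and estimates their ratio with a further infinite series. It then repeats the decomposition for an arbitrary starting state.

We show that the decomposition is unnecessary. Outside the fixed region the agent is free to take the optimal action, so its loss is at most the discounted expected loss one step later. Reading this inequality at a maximizing state gives each estimate we need, and the theorem reduces to a linear inequality between two numbers.

Section 2 introduces these two numbers in a small example. Section 3 states the theorem, explains the argument, and draws some consequences. Section 4 compares it with earlier work, and Section 5 concludes. The full proof is in the appendix.

## 2 A Small Example

Consider a room with one state, $s$, and two exits, $t$ and $t'$. The discount factor is $1/2$. From $s$ the agent may step to either exit. From $t'$ it moves to a goal and receives 28. From $t$ it either reaches a goal and receives 105, or slips back to $s$, each with probability $1/2$.

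Both actions at $s$ leave the room equally fast, so a reused policy $\pi$ may well choose $t'$. The values are then as follows.

| State | $s$ | $t$ | $t'$ |
|---|---|---|---|
| Optimal value $V^*$ | 30 | 60 | 28 |
| Value $V^\pi$ | 14 | 56 | 28 |
| Loss $V^*-V^\pi$ | 16 | 4 | 0 |

The loss is largest inside the room, and only a small fraction of it reaches the best exit. Moreover, the worst ratio of values, $14/30$, equals $m/M$, where $m=28$ is the lowest exit value under $\pi$ and $M=60$ is the highest optimal exit value. The general proof is a comparison of $m$ and $M$.

## 3 Bounding the Loss

### 3.1 Stating the Bound

Let $\mathcal P$ be a finite Markov decision process with discount factor $0<\gamma<1$. Its goal states end the process and have value zero. Rewards are nonnegative, and are paid only on entering a goal. (The sign condition is implicit in [1], and Section 3.2 shows that it cannot be dropped.) We fix an optimal policy $\pi^*$, with value function $V^*$, and take $0\le\alpha\le1$. The following notions come from [1].

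**Definition 1** *A policy $\pi$ is* $\alpha$-optimal *when $V^\pi\ge\alpha V^*$ at every state.*

**Definition 2** *A set $T$ is* $\alpha$-equivalent *under $\pi$ when $V^\pi(t_1)\ge\alpha V^\pi(t_2)$ for all $t_1,t_2\in T$.*

**Definition 3** *The* stochasticity *$\rho$ is the largest probability, over states $s$, that $\pi^*$ moves from $s$ to a non-goal state $s'$ with $V^*(s')<V^*(s)$.*

One could also count entering a goal as a drop in value, which can only increase $\rho$. The proof uses $\rho$ only as an upper bound, so it covers both conventions.

**Definition 4** *The* boundary *$T(S)$ of a set $S$ consists of the states outside $S$ that can be reached from $S$ in one step. When $S\cup T(S)$ contains no goal, the* subproblem *$(S,T(S))$ has the transitions of $\mathcal P$ on $S$, and ends on entering $T(S)$ with its only reward, which is one.*

We can now give the result of Bowling and Veloso.

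**Theorem 1** *Suppose $\pi_S$ solves the subproblem $(S,T(S))$ optimally, and $\pi$ is optimal among the policies for $\mathcal P$ that agree with $\pi_S$ on $S$. If $T(S)$ is $\alpha$-equivalent under $\pi$, then $\pi$ is $\alpha\beta$-optimal, where*

$$\beta=\frac{1-\varrho}{1-\varrho\alpha},\qquad \varrho=\frac{\rho\gamma^2}{1-(1-\rho)\gamma}<1.$$

The appendix contains the proof, and the idea is this. Define $m$ and $M$ as in the example. Inside $S$, the policy earns at least the fraction $m/M$ of the optimum and loses at most $\gamma(M-m)$. No new loss arises outside $S$, so both bounds hold everywhere. Among states of optimal value at least $M$ the loss is smaller still, at most $\varrho(M-m)$, because each step falls below that level with probability at most $\rho$. The best exit is such a state, so $\alpha$-equivalence gives

$$m\ge\alpha\bigl(M-\varrho(M-m)\bigr),$$

which is exactly $m/M\ge\alpha\beta$.

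**Further Consequences.** Setting $\rho=0$ or $\alpha=1$ recovers the two corollaries of [1].

**Corollary 1** *The policy $\pi$ of Theorem 1 is $\alpha$-optimal when $\mathcal P$ is deterministic, and optimal when $\alpha=1$.*

If the subproblem is solved only approximately, we simply replace $\alpha$ by $\alpha\sigma$ throughout the bound.

**Theorem 2** *If $\pi_S$ in Theorem 1 is only $\sigma$-optimal for the subproblem, with $0\le\sigma\le1$, then $\pi$ is $\dfrac{\alpha\sigma(1-\varrho)}{1-\varrho\alpha\sigma}$-optimal.*

### 3.2 Checking the Bound

**Choosing the Wrong Exit.** In Section 2 we have $\alpha=28/56=1/2$, $\rho=1/2$, and $\varrho=1/6$. Theorem 1 guarantees a ratio of $5/11\approx0.455$. The true ratio is $7/15\approx0.467$, which is less than $\alpha$.

**Leaving Too Slowly.** Theorem 2 of [1] states the factor $\alpha\beta\sigma$ for approximate solutions. This is too large. Remove $t'$ from the example, and let the reused action reach $t$ with probability $1/3$ and otherwise stay at $s$. Its value in the subproblem is $1/2$, so $\sigma=1/2$. There is only one exit, so $\alpha=\beta=1$. Yet the values at $s$ and $t$ are still those in the table, and $7/15<\alpha\beta\sigma$. The agent pays the factor $\sigma$ on every return to the room, and our Theorem 2 accounts for this.

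**Allowing Penalties.** Add to the original example a state $x$ that moves with equal probability to $s$ or to a goal with reward $-7$. Then $V^*(x)=4$ and $V^\pi(x)=0$. So with negative rewards no positive factor can be guaranteed.

## 4 Discussion

**Comparing the two proofs.** Three ideas are taken from [1]: to focus on the best boundary state, to use the fact that $\pi_S$ has the best expected discount on leaving $S$, and to observe that returning to $S$ from that state requires a drop in value. We remove the apparatus that connects them. There are no probabilities of visiting $S$, conditional path values, conditional discounts, or infinite series.

This also removes a delicate step. The original proof assigns $\pi$ and $\pi^*$ the same probability of visiting $S$, and the same value on paths that avoid it. These need not agree, since $\pi$ may steer away from a region in which it acts badly, so that step needs a further argument. Outside $S$ we compare the two policies for one step only, where the Bellman equation suffices.

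Bowling and Veloso returned to the subject in [2]. We have seen only the abstract of that paper, so our comparison is with [1]. We know of no proof of the theorem by other authors.

**Relating to other bounds.** Evaluating a Bellman inequality at a worst state is a standard device in dynamic programming. Singh and Yee [6], for example, use it to bound the loss of greedy policies. Expressing the values in a region through the values at its exits is also standard. Hauskrecht et al. [3] and Parr [4] do so to obtain additive bounds for local policies, from errors in the estimated exit values and from Bellman errors respectively. Here we apply the worst-state argument to $\lambda V^*-V^\pi$, so that one inequality controls both the additive and the relative loss.

## 5 Conclusion

We have proved the Bowling–Veloso bound, with its original constant, from one estimate inside the subproblem and one Bellman inequality outside it. The constants $\varrho$ and $\beta$ each come from solving a linear inequality, and the same argument gives a corrected bound for approximately solved subproblems.

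## A Proofs of Theorems 1 and 2

The only outside result we use is the Bellman optimality equation [5, Chapter 6]: in a finite discounted problem, the optimal value of a non-goal state is the maximum, over its available actions, of the expected reward plus $\gamma$ times the expected optimal value of the next state. This applies to $V^*$. It also applies to $V^\pi$, which is the optimal value function once the choices in $S$ are restricted to $\pi_S$.

**Proof of Theorem 1.** Put

$$M=\max_{T(S)}V^*,\qquad m=\min_{T(S)}V^\pi,\qquad D=V^*-V^\pi\ge0,$$

with $M=m=0$ if the boundary is empty. Note that $0\le m\le M$.

*Inside $S$.* For $s\in S$, let $\tau\ge1$ be the time taken to leave $S$, with $\gamma^\infty=0$. The subproblem pays $E[\gamma^{\tau-1}]$, so $\pi_S$ maximizes $E[\gamma^\tau]$. Call this maximum $u(s)\le\gamma$. In $\mathcal P$, a run from $s$ earns nothing until it has reached $T(S)$, so

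$$V^*(s)\le u(s)\,M,\qquad V^\pi(s)\ge u(s)\,m. \tag{1}$$

*Outside $S$.* Let $s\notin S$ be a non-goal state. Let $r\ge0$ be the expected reward of the action $\pi^*(s)$, and $s'$ its random successor. This action is available to $\pi$, so

$$V^*(s)=r+\gamma E[V^*(s')],\qquad V^\pi(s)\ge r+\gamma E[V^\pi(s')].$$

Hence, for any $\lambda\le1$, the function $f=\lambda V^*-V^\pi$ satisfies

$$f(s)\le\gamma E[f(s')]. \tag{2}$$

Since $\gamma<1$ and $f$ vanishes at goals, a positive maximum of $f$ can be attained only in $S$.

For $\lambda=1$, (1) gives $f\le\gamma(M-m)$ on $S$. Therefore

$$D\le\gamma(M-m)\quad\text{everywhere}. \tag{3}$$

If $M=0$, this says that $\pi$ is optimal, and we are done. Otherwise take $\lambda=m/M$. Now (1) gives $f\le0$ on $S$. Therefore

$$V^\pi\ge\frac mM\,V^*\quad\text{everywhere}. \tag{4}$$

*Comparing $m$ and $M$.* Among the states with $V^*\ge M$, choose $s$ with the largest loss, $d=D(s)$. It is not a goal, and by (1) it is not in $S$, so (2) applies. With probability at least $1-\rho$, its successor is a goal or again has $V^*\ge M$, and then $D(s')\le d$. By (3), both $d$ and every other loss are at most $\gamma(M-m)$. Thus

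$$d\le\gamma\bigl[(1-\rho)\,d+\rho\,\gamma(M-m)\bigr],\qquad\text{that is,}\qquad d\le\varrho\,(M-m).$$

Take $t\in T(S)$ with $V^*(t)=M$. Then $D(t)\le d$, and $\alpha$-equivalence gives

$$m\ \ge\ \alpha V^\pi(t)\ \ge\ \alpha(M-d)\ \ge\ \alpha(1-\varrho)M+\alpha\varrho\,m. \tag{5}$$

So $m/M\ge\alpha\beta$, and (4) completes the proof. $\diamond$

**Proof of Theorem 2.** Use $m=\sigma\min_{T(S)}V^\pi$ instead. Since $\pi_S$ achieves $E[\gamma^\tau]\ge\sigma u(s)$, the inequalities (1) still hold. The rest of the proof is unchanged, except that (5) holds with $\alpha\sigma$ in place of $\alpha$. $\diamond$
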